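# Generic Observability of an Analytic Added-Mass Law in a Planar Multi-Link System, with Exact Conditions on Thruster and IMU Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The added mass of a jointed underwater robot changes with its shape, so it is a matrix of unknown functions. This paper determines when on-board thrusters and inertial measurement units (IMUs) recover those functions. We consider a planar chain with known geometry and unactuated joints whose first link carries both instruments. Its total inertia is an arbitrary analytic function of the joint angles. It is subject to unknown lower-order loads and to unknown quadratic drag that is odd in the velocity and smooth near one velocity direction.

Under a rank condition, the responses to all thrust inputs determine the initial shape and the inertia law, up to finitely many alternatives, if three conditions hold. The last link must carry an instrument, no three consecutive links may be bare, and every thruster-only link must have another instrumented link within two places. These conditions are also necessary at shapes with no parallel adjacent links. The answer is unique when the last link is instrumented and no two consecutive links are bare.

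For slender links and every analytic added-mass law, the rank condition holds at almost every shape, apart from finitely many nozzle angles and fluid densities. In the unique case with linear drag, one short, weak, one-way thrust signal suffices, and it also determines the drag and the velocity through the water.

## I. INTRODUCTION

Robots modeled on salps are chains of small jet-propelled units joined by passive hinges. A chain in water accelerates the fluid around it, and the resulting added mass can be comparable to the mass of the robot. It also couples the units to one another, in a way that changes as the chain bends [1]. A towing test measures this effect at one shape. A chain of dozens of units has far too many shapes to tow.

Andrews and Morgansen [2] raised this difficulty and proposed that such a robot should estimate its own pose and inertia. With a thruster and an IMU on every link, they gave conditions for local observability of the link angles, their rates, and two constant inertial parameters per link. They also hypothesized that similar conditions exist for other arrangements of actuators and sensors. Two questions remain: whether the shape-dependent added mass itself is observable, and which arrangements reveal it.

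Earlier identifiability results for floating multibody systems concern finitely many rigid-body parameters and assume that the joint motion is measured [3], [4]. Kinematic results recover relative orientation from IMUs on adjacent links [5]. Recent identification methods for underwater and salp-like robots fit finitely many coefficients, using a Doppler velocity log, video, or motion capture [6]–[8]. On the theoretical side, minimal analytic realizations are unique up to a change of state [9], with refinements for gradient and mechanical systems [10]–[12]. Those theorems do not say when the change of state must preserve the physical joint angles, and they do not cover unknown nonsmooth loads.

The main contribution of this work is an answer to both questions for planar chains whose first link carries a thruster and an IMU. No parametric form is assumed for the added mass, only analyticity. Under a rank condition and the load assumptions of Section II, Theorem 3 classifies the instrument layouts that determine the shape and the inertia law. Theorem 2 shows that the rank condition is generic for slender links, for every added-mass law and every number of links. A central step is that a thruster also serves as a position sensor for its link, so a single IMU can suffice for a chain of any length.

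Several tools are borrowed. The comparison of two systems on their product follows [9], the symmetric product calculus is from [13], and the induction in Lemma 3 adapts an argument for gradient systems [10], [11]. Fast rescaling to suppress lower-order forces is familiar from fluid control [14].

Sections II and III give the system and measurement models, and Section IV reviews the geometric tools. Section V contains the observability analysis and ends with the main theorem. Section VI derives instrument counts, a single-experiment result, and a limit on the admissible drag. Section VII concludes.

## II. MULTI-LINK SYSTEM MODEL

We use the kinematics of [2] and identify the plane with $\mathbb C$. Table I lists the variables.

| Variable | Description |
|---|---|
| $N\ge2$ | Number of links (known) |
| $l_k$ | Half-length of link $k$ (known) |
| $\psi_k$ | Angle from link $k$ to its thrust direction (known) |
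| $m_k,\ j_k$ | Dry mass and moment of inertia, both positive |
| $g_k=(z_k,\theta_k)$ | Center and angle of link $k$ |
| $\alpha_k=\theta_{k+1}-\theta_k$ | Angle of joint $k$ |
| $u_k$ | Thrust applied at the center of link $k$ |
| $\mathcal T,\ \mathcal I$ | Links with a thruster, links with an IMU |

*Table I: Model variables.*

The joints impose $z_k+l_ke^{i\theta_k}=z_{k+1}-l_{k+1}e^{i\theta_{k+1}}$. The *shape* $\alpha=(\alpha_1,\dots,\alpha_{N-1})$ ranges over a connected open subset $\mathcal S$ of the torus. The configuration $q=(g_1,\alpha)$ lies in $Q=SE(2)\times\mathcal S$, which has dimension $n=N+2$. Norms are taken in the coordinates $(z_1,\theta_1,\dots,\theta_N)$. An object on $Q$ is *invariant* if rigid motions of the plane preserve it.

### A. Inertia and Thrust

An *inertia law* is any invariant real-analytic Riemannian metric $G$ on $Q$, with kinetic energy $\frac12G(\dot q,\dot q)$. It consists of $(N+2)(N+3)/2$ functions of $N-1$ variables. The case of interest is

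$$G=G_{\rm dry}+\rho\,G_{\rm add},\qquad G_{\rm dry}=\sum_k\left(m_k|dz_k|^2+j_k\,d\theta_k^2\right).\tag{1}$$

Here $\rho>0$ is the fluid density, and the *added-mass law* $G_{\rm add}$ is analytic, invariant and positive semidefinite. Hydrodynamic interaction between all pairs of links is allowed. Only the sum $G$ affects the motion. The added mass follows from it when the dry parameters are known.

Thruster $k$ has generalized force and acceleration field

$$F_k=\operatorname{Re}\left(e^{-i(\theta_k+\psi_k)}dz_k\right),\qquad Y_k=G^{-1}F_k .$$

With $\Gamma$ the Christoffel symbols of $G$, the dynamics are

$$G\left(\ddot q+\Gamma(\dot q,\dot q)\right)=\sum_{k\in\mathcal T}u_kF_k+R(q,\dot q)+w,\qquad (q,\dot q)(0)=(q_0,v_0).\tag{2}$$

Unless stated otherwise, inputs are piecewise constant with arbitrary real values.

### B. External Loads

The loads $R$ and $w$ are unknown and satisfy the following assumptions.

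**(A1)** The quadratic drag $R$ is locally Lipschitz, satisfies $R(q,cv)=c|c|R(q,v)$ for all real $c$, and is $C^\infty$ near $(q_0,Y_1(q_0))$.

**(A2)** There are $\delta>0$ and nondecreasing functions $\kappa,\varepsilon\ge0$, with $\kappa(s)=o(s^2)$ as $s\to\infty$ and $\varepsilon(t)\to0$ as $t\to0$, such that for every input

$$|w(t)|\le\kappa(\|\dot q\|_t)+\varepsilon(t)\left(\|\dot q\|_t^2+\|\ddot q\|_t\right).$$

Here $\|\cdot\|_t$ is the essential supremum over $[0,t]$. The bound is required only while $t\le\delta$ and the motion has stayed within distance $\delta$ of $q_0$.

Assumption (A1) includes the drag used for underwater snake robots [15]. That drag is a sum of terms proportional to $|\ell(\dot q)|\ell(\dot q)$, with $\ell$ a component of link velocity, and it qualifies if no $\ell$ vanishes on $Y_1(q_0)$. Assumption (A2) includes linear drag, joint springs, bounded friction and bounded disturbances. The load $w$ may depend on the history of the motion.

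A *plant* consists of $\mathcal S$, $G$, $R$, $w$, an initial state, and a solution of (2) for each input. Each solution has locally Lipschitz velocity and can end only by leaving every compact subset of $TQ$. The initial shape is denoted $\alpha^0$.

## III. IMU MEASUREMENT MODEL

An IMU at the center of link $k\in\mathcal I$ reports

$$y_k=\left(e^{-i\theta_k}\ddot z_k,\ \dot\theta_k\right).$$

In [2] the accelerometer output is the applied force divided by the link mass, resolved in the inertial frame. Here it is the actual acceleration, including the effect of joint reactions, resolved in the link frame. The sensor therefore has no absolute heading.

Let $\nu_k=e^{-i\theta_k}dz_k$ and $\beta_k=(\nu_k,d\theta_k)$, so that $\beta_k(\dot q)$ is the body velocity of link $k$. These forms satisfy

$$d\nu_k=-i\,d\theta_k\wedge\nu_k,\qquad F_k=\operatorname{Re}\left(e^{-i\psi_k}\nu_k\right).\tag{3}$$

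The readings determine the right side of

$$\nu_k(\dot q(t))-e^{-i\theta_k(t)}\dot z_k(0)=\int_0^te^{i(\theta_k(\tau)-\theta_k(t))}\left[e^{-i\theta_k(\tau)}\ddot z_k(\tau)\right]d\tau .\tag{4}$$

They thus give the body velocity up to an error no larger than the unknown initial speed.

## IV. NONLINEAR OBSERVABILITY

Consider two plants with the same $N$, $l_k$, $\psi_k$, $\mathcal T$ and $\mathcal I$. They are *indistinguishable* if every input produces the same readings for as long as both motions exist. This is the usual notion [16], with the inertia law and the loads counted among the unknowns. The two plants need not be close to each other. Primes will mark the second plant.

Let $\nabla$ be the Levi-Civita connection of $G$. The *symmetric product* of two vector fields is $\langle A:B\rangle=\nabla_AB+\nabla_BA$. Symmetrizing the Koszul formula gives

$$G(\langle A:B\rangle,V)=A\,G(B,V)+B\,G(A,V)-V\,G(A,B)-G(B,[A,V])-G(A,[B,V]).\tag{5}$$

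On $TQ$, let $Z=v\cdot\partial_q-\Gamma(v,v)\cdot\partial_v$, and let $\hat A=A(q)\cdot\partial_v$. Direct computation [13] gives

$$[\hat A,[Z,\hat B]]=\widehat{\langle A:B\rangle},\qquad [\hat A,Z]f=Af\quad\text{for }f=f(q).\tag{6}$$

We will use the following classical result.

**Theorem 1 (Nagano [17]).** *Let $\mathfrak g$ be a Lie algebra of analytic vector fields on an analytic manifold. Through each point passes a connected immersed analytic submanifold whose tangent space, at each of its points $x$, is $\{V(x):V\in\mathfrak g\}$.*

Let $\mathcal W_1$ be the smallest set of vector fields that contains $Y_1$ and is closed under symmetric products. The **rank condition** holds at $q$ if $\mathcal W_1$ spans $T_qQ$. This condition is open, and by invariance it depends only on the shape.

## V. OBSERVABILITY ANALYSIS

Our goal is to describe all plants that are indistinguishable from a given one. Throughout, we assume:

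1. Link 1 carries a thruster and an IMU.
2. Every other link carries a thruster, an IMU, both, or neither.
3. Every plant satisfies (A1) and (A2).

We first remove $w$, then remove $R$, and then recover the metric and the joint angles.

### A. Time Rescaling

The *fast system* of a plant is (2) with $w=0$ and $v_0=0$, and with outputs $\beta_k(\dot q)$ for $k\in\mathcal I$. Choose $\delta$ small enough to serve both plants, and so that the closed $\delta$-balls about $q_0$ and $q_0'$ lie in $Q$ and $Q'$.

**Lemma 1.** *If two plants are indistinguishable, their fast systems have equal outputs for every input that keeps both fast motions in the open $\delta$-balls.*

*Proof.* Fix such an input $u$ on $[0,T]$. Let $\bar q$ be the fast motion of the first plant, and set $\Lambda=1+\max|\dot{\bar q}|$. Apply $\lambda^2u(\lambda t)$ to the plant and put $q^\lambda(s)=q(s/\lambda)$.

Both $\Gamma$ and $R$ scale quadratically. Hence $q^\lambda$ solves the fast equation with initial velocity $v_0/\lambda$ and an extra acceleration $\eta=\lambda^{-2}G^{-1}w$. For large $\lambda$, and while $|q^\lambda-q_0|<\delta$ and $|\dot q^\lambda|<\Lambda$, assumption (A2) gives

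$$\|\eta\|_s\le C\lambda^{-2}\kappa(\lambda\Lambda)+C\varepsilon(T/\lambda)\left(\Lambda^2+\|\ddot q^\lambda\|_s\right),\qquad \|\ddot q^\lambda\|_s\le C+\|\eta\|_s,$$

with $C$ independent of $\lambda$. These norms are finite, and $C\varepsilon(T/\lambda)\to0$, so $\eta\to0$ uniformly. By Gronwall's inequality, the two bounds on $q^\lambda$ then persist up to time $T$, and $q^\lambda\to\bar q$ in $C^1[0,T]$. The same holds for the second plant.

Evaluate (4) and the gyroscope reading at $t=s/\lambda$, and divide by $\lambda$. The results agree for the two plants and converge to the fast outputs. ∎

### B. Removing the Quadratic Drag

Quadratic drag survives the rescaling and has the same order as the Coriolis terms. The two can be separated because they behave differently when the velocity is reversed.

From here on we work on $Q\times Q'$ with the product metric. The symbols $Z$ and $\hat Y_k$ refer to that metric and to the pair $(Y_k,Y_k')$. Let $o$ be the state of rest at $(q_0,q_0')$. Let $h$ be any real component of $\beta_k(v)-\beta_k(v')$, with $k\in\mathcal I$.

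**Lemma 2.** *If two plants are indistinguishable, then $X_1\cdots X_rh(o)=0$ for all $r\ge0$ and all $X_a\in\{Z\}\cup\{\hat Y_k:k\in\mathcal T\}$.*

*Proof.* The two fast systems together have drift $Z+\hat R$, where $\hat R$ is vertical with value $(G^{-1}R,G'^{-1}R')$. The flow of $\hat Y_k$, for either sign of time, is a limit of short strong pulses. By Lemma 1, $h$ therefore vanishes after any sequence, started at $o$, of such flows and of sufficiently short forward flows of the drift.

Let $\Phi_b$ be the flow of $\hat Y_1$, which adds $bY_1$ to the velocity. Fix nonzero numbers $b_1,\dots,b_r$, and choose each $X_a$ to be $Z+\hat R$ or some $\hat Y_k$. Apply the maps $\Phi_{-b_a}\circ\exp(t_aX_a)\circ\Phi_{b_a}$ in turn. By (A1) the result is smooth in $(t_1,\dots,t_r)$ near zero. Differentiating once in each $t_a$ gives

$$(\Phi_{b_1}^*X_1)\cdots(\Phi_{b_r}^*X_r)\,h(o)=0.\tag{7}$$

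Here $\Phi_b^*\hat Y_k=\hat Y_k$, and $\Phi_b^*Z$ is polynomial in $b$. The field $\Phi_b^*\hat R$ is vertical, with value

$$\hat R(q,v+bY_1(q))=\operatorname{sgn}(b)\,S_b,\qquad S_b=b^2\,\hat R\left(q,\,Y_1(q)+v/b\right).$$

Each Taylor coefficient of $S_b$ at $o$ is a constant times an integer power of $b$, with the same constant for both signs of $b$.

For $\sigma\in\{\pm1\}^r$, let $E_\sigma(b)$ be the left side of (7) with each drift factor replaced by $\Phi_{b_a}^*Z+\sigma_aS_{b_a}$. This is a Laurent polynomial in $b$. By (7) it vanishes on the orthant $\operatorname{sgn}b_a=\sigma_a$, so it vanishes identically.

Averaging over $\sigma$ cancels every term that contains some $S_{b_a}$. What remains is a polynomial identity in $b$, and at $b=0$ it is the claim. ∎

### C. Recovering the Metric

**Lemma 3.** *Suppose two plants are indistinguishable and the first satisfies the rank condition at $q_0$. Then there is an analytic diffeomorphism $\varphi$ between neighborhoods of $q_0$ and $q_0'$, with $\varphi(q_0)=q_0'$, such that*

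$$\varphi^*G'=G,\qquad \varphi^*\beta_k=\beta_k\ \ (k\in\mathcal I),\qquad \varphi^*F_k=F_k\ \ (k\in\mathcal T).$$

*Proof.* Let $\mathcal W$ be the closure of the pairs $(Y_k,Y_k')$ under symmetric products, and let $\mathfrak g$ be the Lie algebra it generates. Every element of $\mathfrak g$ is a pair $(V,V')$ of fields on $Q$ and $Q'$. Let $O$ be the manifold of Theorem 1 through $(q_0,q_0')$.

Write $f\simeq f'$ if $f(q)=f'(q')$ on $O$. This relation is preserved by sums, by products, and by differentiation along $\mathfrak g$. For analytic functions it holds as soon as $f-f'$ and all its iterated derivatives along $\mathcal W$ vanish at $(q_0,q_0')$.

*Step 1: $\beta_k(V)\simeq\beta_k(V')$ for $k\in\mathcal I$ and $(V,V')\in\mathfrak g$.* By (6), the lift of any $(W,W')\in\mathcal W$ lies in the Lie algebra generated by $Z$ and the $\hat Y_k$. Applied to $h$, it gives a component of $\beta_k(W)-\beta_k(W')$. By the second identity in (6) and Lemma 2, this function and all its iterated derivatives along $\mathcal W$ vanish at $(q_0,q_0')$. This proves the claim on $\mathcal W$.

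The claim passes to Lie brackets through

$$\beta_k([A,B])=A\,\beta_k(B)-B\,\beta_k(A)-d\beta_k(A,B),$$

because (3) expresses $d\beta_k$ in terms of $\beta_k$ with constant coefficients.

*Step 2: $G(W,V)\simeq G'(W',V')$ for $W\in\mathcal W_1$ and $(V,V')\in\mathfrak g$.* Here $W'$ is the same iterated product formed from $Y_1'$. For $W=Y_1$ the left side is $F_1(V)$, and the claim follows from (3) and Step 1, since link 1 has an IMU. If the claim holds for $A$ and $B$ against all of $\mathfrak g$, then every term on the right of (5) agrees with its primed version. So it holds for $\langle A:B\rangle$.

*Step 3.* Choose $W_1,\dots,W_n\in\mathcal W_1$ forming a basis at $q_0$. By Step 2, the vectors $W_a'(q_0')$ have the same Gram matrix, so they form a basis at $q_0'$. Step 2 also shows that $V(q_0)$ and $V'(q_0')$ have the same coefficients in these bases, for every $(V,V')\in\mathfrak g$.

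The tangent space of $O$ at $(q_0,q_0')$ is therefore spanned by the $n$ pairs $(W_a,W_a')$, and it projects isomorphically onto both factors. Locally $O$ is the graph of an analytic diffeomorphism $\varphi$ with $\varphi_*V=V'$ throughout $\mathfrak g$. Steps 2 and 1 give the first two identities. The third follows from $F_k=GY_k=G'Y_k'$. ∎

### D. Thrusters as Position Sensors

Moving a plant rigidly does not change its readings, so we may assume $g_1(q_0')=g_1(q_0)$. We restrict $\varphi$ to a small connected product neighborhood. Let $t_k=e^{i(\theta_k+\psi_k)}$ denote the thrust direction.

**Lemma 4.** *The map of Lemma 3 has the form $\varphi(g_1,\alpha)=(g_1,\chi(\alpha))$. For $k\in\mathcal I$ it satisfies $g_k\circ\varphi=g_k$. For $k\in\mathcal T$ there is a real constant $a_k$ such that*

$$\theta_k\circ\varphi=\theta_k,\qquad z_k\circ\varphi=z_k+a_kt_k.\tag{8}$$

*Proof.* Integrating $\varphi^*\beta_1=\beta_1$ gives $g_1\circ\varphi=g_1$. Let $\xi$ be the generator of a rigid motion, and put $K=\varphi^*\xi-\xi$. Both terms are Killing fields of $G$. Both commute with every $W\in\mathcal W_1$, because $W$ and $W'=\varphi_*W$ are invariant.

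Since $g_1\circ\varphi=g_1$, we have $dg_1(K)=0$, and so $G(Y_1,K)=F_1(K)=0$. For $A,B\in\mathcal W_1$, formula (5) reduces to

$$G(\langle A:B\rangle,K)=A\,G(B,K)+B\,G(A,K).$$

By induction $K$ is orthogonal to $\mathcal W_1$, and the rank condition gives $K=0$. Thus $\varphi$ commutes with infinitesimal rigid motions, which proves the first claim.

It follows that $\varphi$ preserves the function $\omega(\xi)$ whenever it preserves the one-form $\omega$. On the translation by $\tau\in\mathbb C$ and on the rotation about the origin, $\nu_k$ takes the values $e^{-i\theta_k}\tau$ and $ie^{-i\theta_k}z_k$. These values determine $g_k$, which proves the second claim.

The corresponding values of $F_k$ are $\operatorname{Re}(\bar t_k\tau)$ and $-\operatorname{Im}(\bar t_kz_k)$. They determine $\theta_k$ and the component of $z_k$ normal to $t_k$. So (8) holds for some real function $a_k$. Then

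$$\varphi^*F_k-F_k=\operatorname{Re}\left(\bar t_k\,d(a_kt_k)\right)=da_k,\tag{9}$$

so $a_k$ is constant. ∎

A thruster therefore locates its link as well as an IMU does, except for one constant slide along the line of thrust.

### E. The Rank Condition

Call the chain *slender* if $j_k\le m_kl_k^2$ for all $k\ge2$. This holds when the mass of each link lies within distance $l_k$ of its center. The links simulated in [2] have $j_k=m_kl_k^2/3$.

**Theorem 2.** *For every slender chain there is a finite set of angles, depending only on the $l_k$, $m_k$ and $j_k$, with the following property. Let $\psi_1$ lie outside this set, and let $G_{\rm add}$ be any added-mass law on any $\mathcal S$. Then, for all but finitely many $\rho>0$, the inertia law (1) satisfies the rank condition outside a closed set of shapes of measure zero.*

*Proof.* Steps 1–3 treat $G_{\rm dry}$, which is defined for all shapes. Write $\psi=\psi_1$.

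*Step 1: expansion near the straight chain.* Let $m=\sum m_k$, and let $p$ be the center of mass. In the coordinates $(\operatorname{Re}p,\operatorname{Im}p,\theta)$, the metric is $m|dp|^2$ plus a metric in $\theta$ alone. Let $H$ be the matrix of the latter at $\theta=0$. The joint constraints give

$$z_1=p-\frac1m\sum_kc_ke^{i\theta_k},\qquad c_1=l_1\sum_{a>1}m_a,\qquad c_k=l_k\Big(m_k+2\sum_{a>k}m_a\Big)\quad(k\ge2).$$

All $c_k$ are positive. With $\sigma=\theta_1+\psi$,

$$F_1=\operatorname{Re}(e^{-i\sigma}dp)+\frac1m\sum_kc_k\sin(\theta_k-\sigma)\,d\theta_k .$$

Let $C=\operatorname{diag}(c_k)$, let $\mathbf 1$ be the vector of ones, and let $\mathbf e_1$ be the first basis vector. Put

$$x=H^{-1}C(\theta-\sigma\mathbf 1),\qquad P=\partial x/\partial\theta=H^{-1}C(I-\mathbf 1\mathbf e_1^\top).$$

Define $W_0=mY_1$ and $W_{r+1}=\frac12\langle W_0:W_r\rangle$. Up to terms of second order in $(\theta,\psi)$,

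$$W_0=(1,\ \sigma,\ x),\qquad W_r=(0,\ \mathbf e_1^\top P^{r-1}x,\ P^rx)\quad(r\ge1).\tag{10}$$

This follows by induction. The components do not depend on $p$. The Christoffel terms are bilinear in the $\theta$-components, and so are of second order. To first order, $W_{r+1}$ is thus $\frac12\left[(\partial_\theta W_r)x+(\partial_\theta W_0)P^rx\right]$, which has the stated form.

*Step 2: $P$ has a cyclic vector.* It suffices to show that no eigenvector of $P$ has first entry zero, since every eigenspace is then one-dimensional. We use the classical argument for tridiagonal matrices [18].

Suppose $P\zeta=\lambda\zeta$ with $\zeta\ne0$ and $\zeta_1=0$. Then $C\zeta=\lambda H\zeta$. Hence $\lambda>0$, and we may take $\zeta$ real. Define transverse displacements $\eta_0,\dots,\eta_N$ of the link ends by

$$\eta_k-\eta_{k-1}=2l_k\zeta_k,\qquad \sum_km_k(\eta_{k-1}+\eta_k)=0 .$$

In these variables the quadratic forms $H$ and $C$ become

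$$\eta^\top M\eta=\sum_k\left[\frac{m_k}4(\eta_{k-1}+\eta_k)^2+\frac{j_k}{4l_k^2}(\eta_k-\eta_{k-1})^2\right],\qquad \eta^\top L\eta=\sum_k\frac{c_k}{4l_k^2}(\eta_k-\eta_{k-1})^2,$$

restricted to the hyperplane $\mathbf 1^\top M\eta=0$. The vector $(L-\lambda M)\eta$ is orthogonal to this hyperplane by the eigenvalue equation. It is also orthogonal to $\mathbf 1$, since $L\mathbf 1=0$. Hence $(L-\lambda M)\eta=0$.

Because $\eta_0=\eta_1$, row $0$ of this equation reads $\lambda m_1\eta_0/2=0$, so $\eta_0=\eta_1=0$. The matrix $L-\lambda M$ is tridiagonal. For $k\ge2$, slenderness makes its $(k-1,k)$ entry

$$-\frac{c_k+\lambda(m_kl_k^2-j_k)}{4l_k^2}$$

strictly negative. Successive rows then give $\eta_2=\dots=\eta_N=0$, which contradicts $\zeta\neq0$.

*Step 3: full rank at one point.* Choose $\vartheta$ so that $H^{-1}C\vartheta$ is cyclic for $P$. Take $(\theta,\psi)=\epsilon(\vartheta,-\vartheta_1)$ with $\epsilon>0$ small. The map $\zeta\mapsto(\zeta_1,P\zeta)$ is injective, because $\ker P$ is spanned by $\mathbf 1$. So (10) shows that

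- (a) the $\theta$-components of $W_0,\dots,W_{N-1}$ are independent;
- (b) the vectors $W_0,\dots,W_N$ are independent.

Fix this $\psi$, and work on the open, rotation-invariant set where (a) and (b) hold. By (a), some combination $A$ of $W_0,\dots,W_{N-1}$, with coefficients depending on $\theta$, has $\theta$-component $\mathbf 1$. Subtracting another such combination from $W_N$ gives a field $B$ with zero $\theta$-component.

By (b), the $p$-component $\tau(\theta)\in\mathbb C$ of $B$ is nonzero. By invariance, $\tau(\theta+s\mathbf 1)=e^{is}\tau(\theta)$. We have $\nabla_BA=0$, so $\langle A:B\rangle=\nabla_AB$ is the translation $i\tau$.

Since $\langle fX:V\rangle=f\langle X:V\rangle+(Vf)X$, both $B$ and $\langle A:B\rangle$ lie in the pointwise span of $\mathcal W_1$. That span thus contains all translations, and by (a) it is the whole tangent space.

*Step 4: varying $\psi$ and $\rho$.* By Step 3, the determinant $\Delta$ of some $n$ iterated products is nonzero at one pair $(\theta,\psi)$. At that $\theta$ it is a trigonometric polynomial in $\psi$. Its zeros form the finite exceptional set.

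For any other $\psi$, the function $\Delta$ is analytic and not identically zero on the shape torus. It is therefore nonzero at some $\alpha^*\in\mathcal S$. Now form the same determinant $\Delta_\rho$ for the law (1). The number $\Delta_\rho(\alpha^*)$ is a rational function of $\rho$ that is nonzero at $\rho=0$, so it has finitely many zeros. For every other $\rho>0$, $\Delta_\rho$ is a nonzero analytic function on the connected set $\mathcal S$. Its zero set has measure zero and contains the closed set where the rank condition fails. ∎

### F. Instrument Placement

A link is *instrumented* if it lies in $\mathcal T\cup\mathcal I$, and *bare* otherwise. Two successive instrumented links $k<k'$ bound a *gap* of length $k'-k$. Let $\gamma$ be the number of gaps of length three. The placement conditions are:

- **(P1)** Link $N$ is instrumented.
- **(P2)** Every gap has length at most three.
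- **(P3)** Every link with a thruster and no IMU bounds a gap of length at most two.

An *explanation* of a plant's readings is the initial shape of an indistinguishable plant, together with the germ of its inertia law at that shape. By analyticity, this germ fixes the law on that plant's entire shape domain. The main result can now be stated.

**Theorem 3.** *Let link 1 carry a thruster and an IMU, and let all plants satisfy (A1) and (A2). Consider a plant that satisfies the rank condition at its initial shape $\alpha^0$.*

1. *If (P1)–(P3) hold, its readings have at most $2^\gamma$ explanations.*
2. *If link $N$ is instrumented and no two consecutive links are bare, the explanation is unique. Every indistinguishable plant then has initial shape $\alpha^0$, and $G'=G$ on the component of $\mathcal S\cap\mathcal S'$ containing $\alpha^0$.*
3. *Suppose no two adjacent links are parallel at $\alpha^0$. Then there are exactly $2^\gamma$ explanations if (P1)–(P3) hold, and a continuum of them otherwise.*

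*Proof.* *Parts 1 and 2.* Given an indistinguishable plant, take $\varphi$ from Lemmas 3 and 4. It translates each instrumented link by $a_kt_k$, where this term is zero for links with an IMU.

Consider a gap from $k$ to $k'$ of length at most two, and put $d=a_{k'}t_{k'}-a_kt_k$. If the length is one, the links share a joint, so $d=0$. If the length is two, the bare link keeps its length, so

$$\left|2l_{k+1}e^{i\theta_{k+1}}+d\right|=2l_{k+1}.$$

This holds for an interval of $\theta_{k+1}$, and $d$ does not depend on $\theta_{k+1}$, so again $d=0$. The angles $\theta_k$ and $\theta_{k'}$ vary independently, and hence both translations vanish. By (P3), $\varphi$ preserves the pose of every instrumented link.

By (P1) and (P2), each bare link lies in a gap of length two or three. In a gap of length two, both ends of the bare link are fixed, and so is its pose. In a gap of length three, $\varphi$ preserves the chord

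$$2l_{k+1}e^{i\theta_{k+1}}+2l_{k+2}e^{i\theta_{k+2}},$$

and hence preserves $\cos\alpha_{k+1}$. By analyticity, $\alpha_{k+1}\circ\varphi=\pm\alpha_{k+1}$ with a single sign throughout the neighborhood. The sign and the chord determine both link angles wherever the chord is nonzero, which is a dense set.

The germ of $\varphi$ is therefore fixed by $\gamma$ signs, and it is the identity when all of them are positive. The second plant has initial shape $\chi(\alpha^0)$, and $G'=\varphi_*G$ near it. This proves part 1. The layouts of part 2 satisfy (P1)–(P3) with $\gamma=0$, so part 2 follows by analytic continuation.

*Part 3.* Suppose $\varphi(g_1,\alpha)=(g_1,\chi(\alpha))$ is an analytic diffeomorphism, defined for $\alpha$ near $\alpha^0$, that preserves $g_k$ for $k\in\mathcal I$ and $F_k$ for $k\in\mathcal T$. Restrict the plant to these shapes, and transport its metric, loads and motions by $\varphi$.

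Equation (2) is independent of coordinates, so the new motions satisfy it with the same inputs. Assumption (A1) is preserved. So is (A2), since near $q_0$ the old and new motions satisfy $|\dot q|\le C|\dot q'|$ and $|\ddot q|\le C(|\ddot q'|+|\dot q'|^2)$. The IMU links move exactly as before. We obtain an indistinguishable plant with initial shape $\chi(\alpha^0)$. It remains to exhibit such maps.

- If (P1)–(P3) hold, choose any set of gaps of length three, and reflect the middle joint of each across its chord. This gives $2^\gamma$ different initial shapes.
- If (P1) fails, rotate link $N$ about its joint by a small constant angle.
- If (P2) fails, take three consecutive bare links $a,b,c$ and the flow of
$$\frac{\sin(\theta_c-\theta_b)}{l_a}\,\partial_{\theta_a}+\frac{\sin(\theta_a-\theta_c)}{l_b}\,\partial_{\theta_b}+\frac{\sin(\theta_b-\theta_a)}{l_c}\,\partial_{\theta_c}.$$
This field is invariant and nonzero at $\alpha^0$. It preserves $l_ae^{i\theta_a}+l_be^{i\theta_b}+l_ce^{i\theta_c}$, so it moves no other link.
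- If only (P3) fails, some thruster-only link $k$ bounds only gaps of length three. Translate it by $st_k$, with $s$ a small constant, and hold the other instrumented links fixed. Each adjacent pair of bare links is nonparallel, so it can follow by the inverse function theorem. By (9), $F_k$ is preserved.

Each of the last three cases gives a continuum of initial shapes. ∎

The alternatives in part 3 belong to the class of all analytic inertia laws. They may be defined only near their initial shapes, and they need not arise from flow around a physical hull. Parts 1 and 2 exclude competitors from this entire class.

## VI. DESIGN CONSEQUENCES

### A. Instrument Counts

The layout of [2], with both instruments on every link, falls under part 2 of Theorem 3. Much less is needed. For three links, the instruments on link 1 and one thruster on link 3 determine all fifteen entries of the inertia matrix as functions of both joint angles, whenever the rank condition holds at the initial shape.

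**Corollary 1.** *Consider layouts with both instruments on link 1 that satisfy (P1)–(P3). With one thruster, the least number of IMUs is $1+\lceil (N-1)/3\rceil$. With one IMU, the least number of thrusters is $1+\lceil 2(N-1)/5\rceil$.*

*Proof.* A layout with $s+1$ instrumented links has $s$ gaps of total length $N-1$. With one thruster, (P3) is vacuous, and $s$ gaps cover a length of at most $3s$.

With one IMU, (P3) says that each gap of length three is followed by a shorter gap. So $s$ gaps cover at most $2s+\lfloor s/2\rfloor=\lfloor 5s/2\rfloor$. The pattern $\dots,3,2,3,2$ attains this length. In both cases, shortening a gap preserves the conditions. ∎

A chain of 31 links thus meets the placement conditions with one thruster and 11 IMUs, or with one IMU and 13 thrusters.

### B. A Single Experiment

Theorem 3 compares responses to all inputs, including strong and reversed thrust. For linear drag, one weak signal is enough. Call a plant *linearly damped* if

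$$R=0,\qquad w=-D(q)\dot q-dU,$$

where $D$ is analytic, invariant and positive definite, and the joint potential $U$ is an analytic function of shape. Such a plant satisfies (A1) and (A2) from every initial state, and it accepts bounded measurable inputs.

**Corollary 2.** *Assume a layout as in part 2 of Theorem 3, and fix any $T,\bar u>0$. There is an input $u^*:[0,T]\to[0,\bar u]^{\mathcal T}$, independent of the plants, with the following property. Suppose two linearly damped plants give the same readings under $u^*$, and the first satisfies the rank condition at $\alpha^0$. Then their initial configurations and velocities agree up to one rigid motion. Moreover, $G$, $D$ and $dU$ agree on the component of $\mathcal S\cap\mathcal S'$ containing $\alpha^0$.*

*Proof.* *Step 1: the plants are indistinguishable.* Inputs that serve all analytic systems at once are known to exist [19]. We give a short argument for completeness.

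Let $h$ be the difference between the two plants of the quantities $\dot\theta_k$ and $e^{-i\theta_k(0)}(\dot z_k-\dot z_k(0))$, for $k\in\mathcal I$. It is an analytic function of the joint state. The readings agree on an initial time interval exactly when $h$ vanishes there.

A *program* is a finite list of rational input values in $[0,\bar u]^{\mathcal T}$, with positive rational durations of total at most $1/2$. Enumerate the programs so that each occurs infinitely often, and put $\tau_a=2^{-a!}T$. Let $u^*$ run the $a$th program from time $\tau_{a+1}$, with durations multiplied by $\tau_a$, and let it vanish at all other times.

For a fixed program, let $f(\tau)$ be the value of $h$ after running it from the initial state with durations multiplied by $\tau$. At time $\tau_{a+1}$ the state is within $O(\tau_{a+1})$ of its initial value. Hence $f(\tau_a)=O(\tau_{a+1})$ along a subsequence. This is smaller than every power of $\tau_a$, so the analytic function $f$ vanishes near zero.

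The Taylor coefficients of $f$ are polynomials in the values and durations of the program. They therefore vanish identically. So all iterated Lie derivatives of $h$ vanish at the initial state, and by analyticity the plants are indistinguishable.

*Step 2: drag and velocity.* Theorem 3 gives $G'=G$ near $\alpha^0$. It also applies after any common input that keeps the states near their initial values, so the two shapes agree along such motions. After a rigid motion, the IMU on link 1 gives $\theta_1'=\theta_1$ and $z_1'=z_1+Vt$, where $V=\dot z_1'(0)-\dot z_1(0)$.

Regard $V$ as a translation field. Subtracting the two equations of motion gives

$$G\left(2\Gamma(v,V)+\Gamma(V,V)\right)+D'(v+V)-Dv+d(U'-U)=0\tag{11}$$

at every state $(q,v)$ reached by such a motion of the first plant.

Since $w$ is affine in the velocity, (6) remains true with the full drift in place of $Z$. The Lie algebra of the first plant thus contains, for each $W\in\mathcal W_1$, the lift $\hat W$ and a field that projects to $W$. It has rank $2n$ at the initial state. For a system of full Lie rank, the states reachable without leaving a given neighborhood contain an open set [16]. By analyticity, (11) holds for all headings, all $v$, and all shapes near $\alpha^0$.

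A half-turn of the plane now shows that (11) also holds with $-V$ in place of $V$. Subtracting the two versions at $v=0$ gives $D'V=0$, so $V=0$. Then (11) gives $D'=D$ and $dU'=dU$. Analytic continuation completes the proof. ∎

Under these hypotheses, the velocity through the water is observable without a velocity sensor.

### C. Limits of the Drag Model

The oddness of the drag in (A1) cannot simply be omitted.

**Proposition 1.** *Suppose (A1) is weakened by requiring its scaling law only for $c\ge0$. Then no layout with at most one thruster per link determines $G$, even if the entire state is measured.*

*Proof.* In an invariant frame, the $F_k$ form at most $N$ analytic rows of length $N+2$. By Cramer's rule there is an analytic invariant field $X$, not identically zero, with $F_k(X)=0$ for all $k\in\mathcal T$.

For $s>0$, let $G_s=(G^{-1}+sX\otimes X)^{-1}$, with Christoffel symbols $\Gamma_s$. Then $G_s\ne G$ and $G_s^{-1}F_k=Y_k$. Put

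$$R_s=G_s\left(G^{-1}R+(\Gamma_s-\Gamma)(v,v)\right),\qquad w_s=G_sG^{-1}w .$$

These loads satisfy (A2) and the weakened (A1). Every motion of the original plant solves (2) for $(G_s,R_s,w_s)$ with the same input. ∎

## VII. CONCLUSIONS

We showed that a planar chain with a thruster and an IMU on its first link can determine its own shape and its entire analytic inertia law, under a rank condition and the load assumptions (A1) and (A2), provided its instruments are suitably placed. Theorem 3 gives the exact placement conditions, and Theorem 2 shows that the rank condition is generic for slender links. This settles the hypothesis of [2] on other actuator and sensor arrangements for this class of layouts, and extends it from constant link parameters to shape-dependent added mass.

These are uniqueness results for exact data. They supply neither an estimator nor error bounds. Values of the inertia law far from the shapes visited rest on analytic continuation, which is sensitive to noise. Natural next steps are stability estimates over the shapes actually visited, an explicit description of the exceptional nozzle angles and densities, and the corresponding placement conditions for spatial chains.
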